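# Bayesian Network Inference Without Moralization: Trek Width and Model-Generated Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorizations of local models, such as NIN-AND trees, let inference in Bayesian networks (BNs) avoid moralization, but they rely on the form of the model. We show that no special form is needed if inference is approximate and its cost is averaged over evidence generated by the BN. We define the *trek width* $w$ of a BN with observed variables. It is at most $2\tau+2$, where $\tau$ is the treewidth of the unmoralized graph. For $n$ variables with at most $q$ values each, and any local models that can be sampled, a randomized algorithm approximates the probability of evidence and all posterior marginals. For every possible evidence, it succeeds with high probability within a time bound whose mean over the evidence is $q^{O(w)}\mathrm{poly}(n)$ at fixed accuracy. We also prove a converse, assuming subexponential circuit hardness of decoding random linear codes. A class of structures then admits quasi-polynomial inference on model-generated evidence, for all local models with $q\le n$, iff its trek width is polylogarithmic.

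## 1 Introduction

Junction tree inference in a BN is exponential in the treewidth of the moral graph. One large family makes this width large, even when the *skeleton*, the graph obtained by dropping link directions, is sparse.

Several approaches avoid this cost by exploiting causal independence. They include heterogeneous factorization (Zhang and Poole, 1996), multiplicative factorization (Takikawa and D'Ambrosio, 1999), and rank-one decomposition (Savicky and Vomlel, 2007). Xiang (2012) factorizes non-impeding noisy-AND (NIN-AND) tree models, dispenses with moralization, and reports gains on sparse BNs with large families. Rosenkrantz et al. (2014) prove polynomial time for bounded skeleton treewidth when each conditional probability table (CPT) is symmetric within a bounded number of groups of parents. Each approach needs CPTs of a special form. Logic sampling (Henrion, 1988) does not, but its cost is the inverse probability of the evidence, which is usually exponential in the number of observations.

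This work asks which structures make inference efficient *whatever* the local models are. Known hardness results (Dagum and Luby, 1993; Chandrasekaran et al., 2008; Kwisthout et al., 2010) concern worst-case instances. We keep the BN worst-case, but draw the evidence from it, as happens when the BN is a correct model of its domain. The answer is given by a new parameter, the trek width $w$.

(a) The trek width is at most $2\tau+2$ for skeleton treewidth $\tau$, regardless of family sizes (Prop. 2).

(b) For bounded $w$ and domain size $q$, exact posterior samples can be drawn in expected polynomial time, averaged over the evidence (Theorem 1).

(c) The probability of evidence and all posterior marginals can be approximated, with high probability, within a time bound of mean $q^{O(w)}\mathrm{poly}(n)$. The accuracy guarantee holds for every possible evidence (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the averaging cannot be dropped, even for NIN-AND tree models with $\tau=2$ (Prop. 1).

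(d) Every structure of large trek width can encode a noisy decoding problem, using multi-valued variables (Theorem 3). If decoding is subexponentially hard, polylogarithmic trek width is necessary and sufficient for quasi-polynomial inference (Theorem 4).

The main idea is that the posteriors of separate parts of a BN can be joined by rejection. For model-generated evidence, the mean cost of a join depends on how many hidden variables each part *reads*. It does not depend on how many of the part's own variables are read elsewhere.

We build on several known tools. Our cut function is trek separation (Sullivant et al., 2010), introduced for ranks of Gaussian covariance matrices. Our propagation is a divide-and-conquer sequential Monte Carlo method (Lindsten et al., 2017). Freer et al. (2010) consider the cost of plain rejection on model-generated data. The width, the bounds in terms of it, and the converse are the contribution here.

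Sec. 2 introduces the setting, and Sec. 3 defines trek width. Joins and exact sampling are presented in Sec. 4. Propagation is described in Sec. 5, and its soundness and efficiency are proven in Sec. 6. Sec. 7 proves the converse.

## 2 Local Models and Evidence

A *structure* is a DAG on $n$ variables with a set $O$ of $m\ge2$ observed variables. The other variables are *hidden*. Each domain has at most $q$ values, where $q\ge2$. An *evidence* $y$ assigns values to $O$. It is *possible* if $P(y)>0$, and *model-generated* if it is drawn from $P$.

We access a local model only by sampling a variable given values of its parents. Such a call counts as one step, as does an arithmetic operation or a uniform random choice.

For example, in a binary NIN-AND tree model (Xiang, 2012), each active cause succeeds independently with its single-causal probability. Subtrees without active causes are discarded. A direct gate succeeds if all its remaining inputs do, and a dual gate succeeds if some input does. The effect occurs if some cause is active and the last gate succeeds. Hence sampling is linear in the family size.

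Prop. 1 shows that sparseness does not help against worst-case evidence. It is a routine variant of the reduction of Dagum and Luby (1993).

**Proposition 1** *Approximating a posterior probability within $1/4$ is NP-hard for binary BNs with NIN-AND tree models, skeleton treewidth two, and two observed variables.*

Proof: Take a 3-CNF formula with $N$ literal occurrences, in which each variable has both signs. Create a root cause $c_i$ of prior $1/2$ per occurrence, and a root cause $c_0$ of prior $2^{-N}/10$. Let

$$F_1=c_0\vee\bigwedge_{\text{clauses}}\ \bigvee_{i\text{ in the clause}}c_i,\qquad F_2=c_0\vee\bigwedge_{\text{variables}}\Big(\bigwedge_{i\text{ positive}}\neg c_i\ \vee\bigwedge_{i\text{ negative}}\neg c_i\Big).$$

Each formula reads each cause once. Both can hold with $c_0$ false iff the 3-CNF formula is satisfiable.

Let $\theta=2^{-N}/(10^4N)$. Replace a literal $c_i$ by a dual gate over $c_i$ and a fresh, always active cause, with single-causal probabilities $1-\theta$ and $\theta$. Replace $\neg c_i$ by a direct gate over such a pair, with probabilities $\theta$ and $1-\theta$. Use direct gates for $\wedge$ and dual gates for $\vee$. This gives NIN-AND tree models for two effects, which equal $F_1$ and $F_2$ except with probability at most $8N\theta$.

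Observe both effects to be true. The posterior of $c_0$ is below $1/8$ if the formula is satisfiable, and above $7/8$ otherwise. Every link ends in one of the two effects, so the skeleton has treewidth two. $\square$

## 3 Trek Width

We first give each observed variable $o$ a hidden *twin* $\bar o$. The twin takes over the parents and the local model of $o$. Variable $o$ becomes a deterministic copy of $\bar o$ and keeps its children. There are now $n$ hidden nodes, and the distribution of the original variables is unchanged.

The *boundary* $\partial U$ of a node set $U$ is the set of hidden nodes outside $U$ that have a child in $U$.

**Definition 1** *A **split** of $A\subseteq O$ is a pair of disjoint node sets $U\supseteq A$ and $U'\supseteq O\setminus A$. Its cost is $|\partial U|+|\partial U'|$, and $\kappa(A)$ is the least cost of a split of $A$.*

*An **evidence tree** is a rooted binary tree with leaf set $O$. Its width is $\max_t\kappa(A_t)$, where $A_t$ is the set of leaves below node $t$. The **trek width** $w$ is the least positive integer such that some evidence tree has width at most $w$.*

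Clearly $\kappa(A)=\kappa(O\setminus A)$, $\kappa(O)=0$, and $\kappa(\{o\})\le1$.

The function $|\partial U|$ is submodular, since it counts the hidden nodes among $U$ and its parents, minus those in $U$. If $(U,U')$ splits $A$ and $(W,W')$ splits $B$, then

$$(U\cap W,\ U'\cup W')\quad\text{and}\quad(U\cup W,\ U'\cap W')\tag{1}$$

split $A\cap B$ and $A\cup B$ at no greater total cost. Hence $\kappa$ is submodular. In particular, $\kappa(A\setminus B)\le\kappa(A)+\kappa(B)$.

To compute $\kappa$, we use a directed graph $F$. It has two *copies* $v^\uparrow,v^\downarrow$ of each hidden node $v$, and a single node $o=o^\uparrow=o^\downarrow$ for each $o\in O$. Its arcs are as follows.

1. Each link $u\to v$ with $u$ hidden gives arcs $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$.
2. Each hidden $v$ gives an arc $v^\uparrow\to v^\downarrow$.

A *route* is a directed path in $F$ between observed nodes. It is a sequence of *treks*, each climbing from an observed node to a hidden top node and descending to another observed node. Routes are *disjoint* if they share no copy. Because of the twins, disjoint routes have distinct starts and distinct ends.

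Lemma 1 adapts the min-max theorem for treks of Sullivant et al. (2010).

**Lemma 1** *For disjoint $X_1,X_2\subseteq O$, the largest number of disjoint routes from $X_1$ to $X_2$ is $\min\{\kappa(A):X_1\subseteq A\subseteq O\setminus X_2\}$.*

Proof: By Menger's theorem, the number of routes is the least number of copies whose deletion separates $X_1$ from $X_2$.

Given a split $(U,U')$ of such an $A$, delete $u^\uparrow$ for $u\in\partial U$ and $u^\downarrow$ for $u\in\partial U'$. No remaining arc leaves the set

$$\{v^\uparrow:v\in U\}\cup\{v^\downarrow:v\notin U'\cup\partial U'\}.$$

The observed nodes in this set are exactly $A$, so $X_1$ is separated from $X_2$.

Conversely, delete a separating set $S$ of copies. Let $U$ consist of the $v$ such that $v^\uparrow$ is reachable from $X_1$, and let $A=U\cap O$. Let $U'$ consist of the $v$ such that $v^\downarrow$ reaches $O\setminus A$. The two sets are disjoint, since no node of $O\setminus A$ is reachable. Also $u^\uparrow\in S$ for $u\in\partial U$, and $u^\downarrow\in S$ for $u\in\partial U'$. Hence $\kappa(A)\le|S|$. $\square$

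Lemma 2 assigns a part of the BN, called a *cluster*, to each set of observations.

**Lemma 2** *There are node sets $U_A$, for $A\subseteq O$, each computable in polynomial time, such that:*

1. *$U_A\cap O=A$ and $|\partial U_A|\le\max(\kappa(A),1)$.*
2. *If $A\subseteq B$, then $U_A\subseteq U_B$.*
3. *If $A\cap B=\emptyset$, then $U_A\cap U_B=\emptyset$.*
4. *$U_\emptyset=\emptyset$, $U_{\{o\}}=\{o\}$, and $U_O$ is the set of all nodes.*

Proof: Choose a cheapest split $(U_A,U_A')$ of $A$ with $U_A$ minimal. By the proof of Lemma 1, it is obtained from the minimum separator closest to $A$, which a maximum flow computation finds.

Let $A\subseteq B$, and let $(W,W')$ be any cheapest split of $B$. Both splits in Eqn. (1) are then cheapest, so $U_A\subseteq W$ by minimality. This gives item 2. If $A\cap B=\emptyset$, apply the same fact to the split $(U_B',U_B)$ of $O\setminus B$. It yields $U_A\subseteq U_B'$, which gives item 3.

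Finally, redefine the clusters of singletons and of $O$ as in item 4. This preserves items 1 to 3. $\square$

Prop. 2 relates trek width to the skeleton of the original DAG.

**Proposition 2** *If the skeleton has treewidth $\tau$, then $w\le2\tau+2$.*

Proof: Take a rooted binary tree decomposition of width $\tau$, with a separate leaf for each $o\in O$ whose bag contains $o$. Restricting it to these leaves gives an evidence tree.

Let $t$ have bag $S$. Let $L$ be the variables outside $S$ that occur below $t$, and let $L'$ be the other variables outside $S$. In these three sets, replace observed variables by their twins. No link joins $L$ and $L'$. The twins of $A_t$ lie in $L\cup S$, and the other twins lie in $L'\cup S$. Hence $(L\cup A_t,\ L'\cup(O\setminus A_t))$ splits $A_t$, with both boundaries inside $S$. $\square$

The trek width can be far smaller than $\tau$. For instance, $w\le m$ for every DAG.

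Call $X\subseteq O$ *well-linked* if $\kappa(B)\ge\min(|X\cap B|,|X\setminus B|)$ for all $B\subseteq O$. Lemma 3 is the argument of Oum and Seymour (2006), specialized to $\kappa$.

**Lemma 3** *For any $k\ge1$, in time $2^k\mathrm{poly}(n)$ one can find an evidence tree of width at most $k$, or a well-linked set of size $k$. No well-linked set has size above $3w$.*

Proof: Starting from $O$, we repeatedly divide a set $A$ with $|A|\ge2$ and $\kappa(A)\le k$. If $\kappa(A)<k$, split off one element.

If $\kappa(A)=k$, take $k$ disjoint routes from $A$ to $O\setminus A$, and let $X$ be their ends. Applying Lemma 1 to all bipartitions of $X$ either shows that $X$ is well-linked, or finds $B$ with $\kappa(B)<\min(|X\cap B|,|X\setminus B|)$. In the latter case, the routes ending in $X\setminus B$ show that $\kappa(A\cup B)>\kappa(B)$. Submodularity gives $\kappa(A\cap B)<k$. By symmetry, $\kappa(A\setminus B)<k$. Neither set equals $A$, so they divide $A$.

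For the last claim, let $X$ be well-linked with $|X|\ge2$. Every evidence tree has a node $t$ such that $A_t$ holds between one third and two thirds of $X$. Then $\kappa(A_t)\ge|X|/3$. $\square$

We *compile* a structure by trying $k=1,2,\dots$ in Lemma 3. This takes time $2^{O(w)}\mathrm{poly}(n)$, and does not depend on the local models or on $y$. In Secs. 4 to 6, $T$ is the resulting tree, of width at most $k\le3w+1$.

## 4 Joining Clusters

Fix an evidence $y$. A *configuration* of $A\subseteq O$ assigns values to the hidden nodes of $U_A\cup\partial U_A$. A *potential* on $A$ is a nonnegative function $\mu$ of these configurations. We write $\mu(g)=\sum_\xi\mu(\xi)g(\xi)$ and $|\mu|=\mu(1)$. Define

$$\gamma_A=\prod_{v\in U_A}P(v\mid\pi(v)),\qquad Z_A=|\gamma_A|,$$

where $\pi(v)$ is the parent set of $v$ and observed variables are set to $y$. Then $Z_O=P(y)$, and $\gamma_O/Z_O$ is the posterior. The potential $\gamma_{\{o\}}$ is the unit mass at $\bar o=y_o$. Let $d_A$ be the number of assignments to $\partial U_A$.

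Let $A_1,\dots,A_j$ partition $A$, and let $\mu_i$ be a potential on $A_i$. By Lemma 2, the set $M=U_A\setminus\bigcup_iU_{A_i}$ is hidden, and a configuration of $A$ restricts to one of each $A_i$. Define a potential on $A$ by

$$\mu_1\star\dots\star\mu_j=\prod_i\mu_i\ \prod_{v\in M}P(v\mid\pi(v)).$$

This operation is multilinear. By Lemma 2 it is associative, and $\gamma_{A_1}\star\dots\star\gamma_{A_j}=\gamma_A$.

Given configurations $\xi_i$ of the $A_i$, a *join* proceeds as follows.

1. Draw values for $\partial U_A$ uniformly.
2. Give the hidden nodes of each $U_{A_i}$ their values in $\xi_i$.
3. Sample the nodes of $M$ from their local models, in topological order.
4. Accept the resulting configuration of $A$ if it agrees with each $\xi_i$ on $\partial U_{A_i}$.

Suppose that the $\xi_i$ are drawn independently from $\mu_i/|\mu_i|$. The join accepts a given $\xi$ iff each $\xi_i$ is the restriction of $\xi$ and steps 1 and 3 produce the values in $\xi$. This has probability

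$$\frac{(\mu_1\star\dots\star\mu_j)(\xi)}{d_A\prod_i|\mu_i|}.\tag{2}$$

Summing over $\xi$ gives

$$|\mu_1\star\dots\star\mu_j|\le d_A\prod_i|\mu_i|.\tag{3}$$

Since $d_O=1$, we have $P(y)\le Z_AZ_{O\setminus A}$. Hence every $Z_A$ is positive when $y$ is possible.

Lemma 4 is the source of all our average-case bounds.

**Lemma 4** *If $A_1,\dots,A_j$ partition $O$, then $\sum_y\prod_iZ_{A_i}(y)=\prod_id_{A_i}$.*

Proof: Fix an assignment $z_i$ to each $\partial U_{A_i}$. These assignments need not agree with each other. In the CPTs of $U_{A_i}$, replace the boundary variables by the constants $z_i$.

The clusters are disjoint and together contain $O$. So the modified CPTs define a BN on $\bigcup_iU_{A_i}$, whose graph is a subgraph of the DAG. Their product therefore sums to one over $y$ and the hidden nodes of the clusters. Now sum over $z_1,\dots,z_j$. $\square$

We apply joins to a polynomial family of sets.

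**Definition 2** *A **region** is a set $A_s$, or a set $A_s\setminus A_u$ with $u$ a proper descendant of $s$ in $T$. For a region $R$, the binary tree $T_R$ is $T$ restricted to the leaves in $R$.*

There are at most $4m^2$ regions, including $O$ and all singletons. Each has $\kappa(R)\le2k$, so $d_R$ and $d_{O\setminus R}$ are at most $q^{2k}$.

**Lemma 5** *Each inner node $t$ of $T_R$ determines a partition $\mathcal P_{R,t}$ of $R$ into at most five regions. Two of them are the leaf sets of the children of $t$. Every subtree of $T_R$ disjoint from that of $t$ has all its leaves in one part.*

Proof: Let $R$ be $A_s$ or $A_s\setminus A_u$. The leaf sets of the children of $t$ are regions. If $u$ is absent or lies below $t$, the rest of $R$ is $A_s\setminus A_t$.

Otherwise, let $a$ be the lowest common ancestor of $t$ and $u$ in $T$. Let $a_1$ and $a_2$ be its children towards $t$ and $u$. Divide the rest of $R$ into $A_s\setminus A_a$, $A_{a_1}\setminus A_t$ and $A_{a_2}\setminus A_u$.

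Discard empty parts. Each part outside $A_t$ is a union of sets $A_v\cap R$, for nodes $v$ hanging off the path from $s$ to $t$. This gives the last claim. $\square$

Theorem 1 shows that repeated joins already give exact samples.

**Theorem 1** *There is an algorithm that, for every possible $y$, halts with probability one and returns an exact sample from the posterior. After compilation, its expected number of steps, for model-generated $y$, is $m^{O(w\log q)}\mathrm{poly}(n)$.*

Proof: We sample from $\gamma_R/Z_R$ recursively, starting with $R=O$. Singletons are trivial. Otherwise, let $t$ be the lowest node of $T_R$ with more than $|R|/2$ leaves. Every part of $\mathcal P_{R,t}$ then has size at most $|R|/2$. Sample all parts afresh and join them, until a join accepts.

By Eqn. (2), the output is exact, and the expected number of rounds is $d_R\prod_{C\in\mathcal P_{R,t}}Z_C/Z_R$.

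Consider a chain $O=R_0\supset\dots\supset R_i$ of non-singleton regions in the recursion. Here $i+1\le\log_2m$. By Wald's identity, the expected total number of joins at $R_i$ is the product of the above quantities along the chain. The product telescopes to

$$\frac{1}{P(y)}\prod_{j\le i}d_{R_j}\prod_{C\in\mathcal Q}Z_C,$$

where $\mathcal Q$ is a partition of $O$ into at most $5(i+1)$ regions. By Lemma 4, its mean over $y$ is at most $q^{12k(i+1)}\le m^{12k\log_2q}$. The recursion has fewer than $m$ non-singleton regions. $\square$

## 5 Propagation of Samples

The sampler above discards all samples of the parts after each rejection. Reusing them removes $w$ from the exponent of $m$.

*Propagation* in a region $R$ with sample size $N$ visits the nodes of $T_R$ in a fixed order, children first. It computes a potential $\hat\gamma_t$ on the leaf set of each node $t$.

1. At a leaf $o$, set $\hat\gamma_o=\gamma_{\{o\}}$.
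2. At an inner node $t$ with leaf set $A$, let $\mu_1,\mu_2$ be the potentials of its children. If either is zero, set $\hat\gamma_t=0$.
3. Otherwise, perform $N$ independent joins, with inputs drawn from $\mu_1/|\mu_1|$ and $\mu_2/|\mu_2|$. Each accepted join adds mass $d_A|\mu_1||\mu_2|/N$ to $\hat\gamma_t$ at its output.

This takes $N\,\mathrm{poly}(n)$ steps. Denote the potential at the root by $\hat\gamma_R$.

By Eqn. (2), the conditional mean of $\hat\gamma_t$ is $\mu_1\star\mu_2$. Disjoint subtrees are processed independently. By induction, the mean of $\hat\gamma_t$ is therefore $\gamma_A$.

For a non-singleton region $R$, define

$$B_R=q^{4k}\sum_{t}\ \prod_{C\in\mathcal P_{R,t}}Z_C,$$

where $t$ ranges over the inner nodes of $T_R$. By Eqn. (3), $B_R\ge Z_R$. The ratio $B_R/Z_R$ measures how badly the parts of the evidence fit together, much like the data conflict measure of Jensen et al. (1990).

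Lemma 6 shows that errors add up over the tree instead of multiplying with its depth. Its proof uses a martingale, as is customary for particle methods (Del Moral, 2004).

**Lemma 6** *Let $y$ be possible, $0\le g\le1$ and $0<\epsilon\le1$. Then*

$$\Pr\big[\,|\hat\gamma_R(g)-\gamma_R(g)|>\epsilon Z_R\,\big]\le\frac{2B_R}{N\epsilon^2Z_R}.$$

Proof: Regard all leaves as visited at the start. At any time, the maximal visited subtrees partition $R$. Let $\nu$ be the $\star$-product of their potentials. By multilinearity and associativity, $\nu(g)$ is a martingale. It starts at $\gamma_R(g)$ and ends at $\hat\gamma_R(g)$.

Consider the visit to an inner node $t$ with leaf set $A$. For $C\in\mathcal P_{R,t}$, let $\nu_C$ be the $\star$-product of the current potentials inside $C$. It is well defined by Lemma 5. Two of the $\nu_C$ are the child potentials $\mu_1,\mu_2$. By independence and unbiasedness,

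$$\mathbb E\prod_{C}|\nu_C|=\prod_CZ_C.\tag{4}$$

For a configuration $\xi$ of $A$, take the $\star$-product of the unit mass at $\xi$ with the other $\nu_C$. Let $\varphi(\xi)$ be its value on $g$. By Eqn. (3), $\varphi(\xi)$ is at most $d_R$ times the product of the masses of those $\nu_C$.

The new value of the martingale is the average of $N$ terms, one per join. A term is $d_A|\mu_1||\mu_2|\varphi(\xi)$ if the join accepts $\xi$, and zero otherwise. Given the past, the terms are independent, and their mean is the old value $\nu(g)$. Each lies between $0$ and $q^{4k}\prod_C|\nu_C|$. Hence the conditional variance of the step is at most

$$\frac{\nu(g)}{N}\,q^{4k}\prod_C|\nu_C|.$$

Stop the martingale when it first differs from its initial value by more than $\epsilon Z_R$. Before then, $\nu(g)\le2Z_R$. By Eqn. (4), the stopped martingale has variance at most $2Z_RB_R/N$. Chebyshev's inequality completes the proof. $\square$

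## 6 Soundness and Efficiency

The sample size required by Lemma 6 depends on the unknown ratio $B_R/Z_R$. However, $B_R$ involves only regions smaller than $R$. The algorithm can therefore find its own sample sizes, region by region. Define

$$\chi(y)=\sum_R B_R/Z_R,$$

where $R$ ranges over the non-singleton regions. Theorem 2 is the main result.

**Theorem 2** *There is a randomized algorithm with the following properties, for any BN whose local models can be sampled.*

1. *Let $y$ be any possible evidence and $0<\epsilon,\delta<1/2$. With probability at least $1-\delta$, the algorithm halts within $\chi(y)\,\epsilon^{-2}\log(1/\delta)\,\mathrm{poly}(n,q)$ steps after compilation, and returns $P(y)$ within relative error $\epsilon$ and every posterior marginal within $\ell_1$ error $\epsilon$.*
2. *For model-generated $y$, the mean of $\chi(y)$ is at most $4m^3q^{16(3w+1)}$.*

Proof: We start with item 2. Since $P(y)\le Z_RZ_{O\setminus R}$, Lemma 4 gives

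$$\sum_yP(y)\frac{B_R}{Z_R}\le q^{4k}\sum_t\sum_yZ_{O\setminus R}\prod_{C\in\mathcal P_{R,t}}Z_C\le m\,q^{4k}q^{12k}.$$

Sum over the at most $4m^2$ regions, and use $k\le3w+1$.

For item 1, we first estimate every $Z_R$ within a factor of two, in order of increasing $|R|$. Singletons have $Z_R=1$. Suppose that the estimates $\tilde Z_C$ for regions smaller than $R$ are within a factor of two. Then

$$\tilde B_R=32\,q^{4k}\sum_t\prod_{C\in\mathcal P_{R,t}}\tilde Z_C$$

lies between $B_R$ and $2^{10}B_R$.

Fix an odd $L\ge3$. In stage $j=0,1,\dots$, put $z_j=2^{-j}\tilde B_R$, and run $L$ independent propagations with $N=2^{j+6}$. If the median of the values $|\hat\gamma_R|$ is at least $8z_j$, stop and take it as $\tilde Z_R$.

We use the fact that an event of probability at most $p$ occurs in more than half of the runs with probability at most $(4p)^{L/2}$.

Consider a stage with $z_j>Z_R$. By Markov's inequality, a run reaches $8z_j$ with probability at most $Z_R/(8z_j)$. These bounds are below $1/8$ and form a geometric sequence. So the probability of stopping at any such stage is at most $2\cdot2^{-L/2}$.

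Consider a stage with $z_j\le Z_R$. Here $N\ge64B_R/Z_R$. By Lemma 6, a run misses the interval $[Z_R/2,\,3Z_R/2]$ with probability at most $1/8$. So the median misses it with probability at most $2^{-L/2}$. By the fifth such stage we have $z_j\le Z_R/16$, and a median in the interval causes a stop.

Hence, except with probability $7\cdot2^{-L/2}$, the estimate $\tilde Z_R$ is within a factor of two, and the sample sizes total $O(L\,B_R/Z_R)$.

Finally, let $\epsilon'=\epsilon/(4q)$. Run $L$ propagations in $O$ with $N=\lceil32\tilde B_O/(\tilde Z_O\epsilon'^2)\rceil$. Take the median of $\hat\gamma_O(g)$ for $g=1$ and for the indicator $g$ of each value of each hidden variable. By Lemma 6, each median is within $\epsilon'P(y)$ of $\gamma_O(g)$, except with probability $2^{-L/2}$.

The median for $g=1$ estimates $P(y)$. Dividing the others by it gives each posterior probability within $2\epsilon'/(1-\epsilon')\le\epsilon/q$. A union bound with $L=O(\log(nq/\delta))$ proves item 1. $\square$

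By Prop. 2, the mean time bound at fixed accuracy is polynomial for all binary BNs of skeleton treewidth $O(\log n)$. This covers NIN-AND tree models of any size and depth. If the evidence follows a distribution that is pointwise at most $K$ times $P$, the means in Theorems 1 and 2 grow by at most a factor $K$.

## 7 Necessity of Small Trek Width

Sampling the posterior for model-generated evidence is a form of inverting a function on a random input (Impagliazzo and Luby, 1989). We therefore base the converse on a cryptographic assumption.

A *decoding instance* of size $\ell$ is a pair $(G,b)$ with $b=Gx+\eta$ over $\mathbb F_2$. The $2\ell\times\ell$ matrix $G$ and the vector $x$ are uniform. The entries of $\eta$ are independent, and each equals one with probability $1/16$. The following is a subexponential form of the usual assumption on learning parity with noise (Blum et al., 1993).

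**Assumption 1** *There is $\beta>0$ such that, for all large $\ell$, no Boolean circuit of size $2^{\ell^\beta}$ recovers $x$ from $(G,b)$ with probability at least $1/2$.*

We embed decoding into a given structure along routes of low congestion, following the strategy of Marx (2010). Lemma 7 provides the routes, by the duality method of Leighton and Rao (1999).

**Lemma 7** *Let $X$ be well-linked, with $s=|X|\ge5$. For all distinct $a,b\in X$ there is a distribution on routes from $a$ to $b$, such that the route of a uniformly random pair uses any given copy with probability $O(\log s/s)$.*

Proof: By the minimax theorem, it suffices to prove the following. If the copies have nonnegative lengths of total one, then the mean distance between members of $X$ is $O(\log s/s)$.

By Lemma 1, any two disjoint subsets of $X$ of equal size are matched by disjoint routes. These routes have total length at most one. Let $h=\lfloor s/5\rfloor$, and draw an arrow from $a$ to $b$ if their distance is at most $1/h$. Then there is an arrow from any $h$ members to any $h$ other members.

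Let $\Gamma(S)$ be the set of members outside $S$ that receive an arrow from $S$. Choose a largest $S$ with $|S|<2h$ and $|\Gamma(S)|\le|S|$. At least $h$ members lie outside $S\cup\Gamma(S)$, so $|S|<h$.

By maximality, every nonempty $S_1\subseteq X\setminus S$ with $|S_1|<h$ satisfies $|\Gamma(S_1)\setminus S|>|S_1|$. Hence each $a\notin S$ reaches $h$ members within $\lceil\log_2h\rceil$ arrows. Reversing the arrows gives a set $S'$ with $|S'|<h$, such that each $b\notin S'$ is reached from $h$ members in as many arrows.

Two sets of $h$ members intersect or are joined by an arrow. So the distance from any $a\notin S$ to any $b\notin S'$ is at most $(2\lceil\log_2h\rceil+1)/h$.

Finally, match $S$ into $X\setminus S$ by disjoint routes, and match a subset of $X\setminus S'$ onto $S'$. These routes add $O(1/s)$ to the mean distance. $\square$

Theorem 3 needs no assumption. Its construction passes bits through published sums, an idea used by Applebaum et al. (2009) for functions of constant input locality.

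**Theorem 3** *Let a structure have $n$ variables and sufficiently large trek width $w$, and let $\ell=\lfloor(w-1)^{1/4}\rfloor$. A randomized circuit of size $\mathrm{poly}(n)$ maps a decoding instance $(G,b)$ of size $\ell$ to a BN with this structure and an evidence $y$, such that:*

1. *The local models are circuits that depend only on $G$, and $q\le2^{O(\log n/\log w)}$.*
2. *Given $G$, the evidence $y$ is model-generated.*
3. *The hidden variables contain $\ell$ designated bits whose posterior given $y$ is the posterior of $x$ given $(G,b)$.*

Proof: By Lemma 3 with $k=w-1$, there is a well-linked set $X$ of size $s=w-1$. Divide it into halves $X_0,X_1$, as evenly as possible.

Consider a grid of *cells* $(i,j)$, with $1\le i\le\ell$ and $1\le j\le2\ell$. *Wires* lead from $(i,j)$ to $(i,j+1)$ and to $(i+1,j)$. Place each cell independently at a uniform member of $X_0$ or $X_1$, according to the parity of $i+j$. Draw a route for each wire by Lemma 7.

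The wires form four matchings, each of size at most $\ell^2\le\sqrt s$. Within a matching, the routes are independent. The expected number of them that use a given copy is $O(\log s/\sqrt s)$, which is at most $s^{-1/3}$ for large $s$. So $\lambda$ or more of them use it with probability at most $s^{-\lambda/3}$.

Take $\lambda=\lceil3\log(16n)/\log s\rceil$. By a union bound over the four matchings and the $2n$ copies, some outcome uses each copy at most $4\lambda$ times. Fix such an outcome.

We now define the local models. Split every route into treks. The top node of each trek draws a fresh uniform bit. The bit is copied down both sides, until it can be read by the twins at the two ends. A trek in a route cannot have a twin as its top, so the bit belongs to an originally hidden variable.

The value of an observed variable is the list of bits that it *publishes*, which its twin computes. Unused variables are constant. The published bits are as follows.

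1. Where two consecutive treks of a wire meet, the sum of their bits is published.
2. The *row bit* of cell $(i,j)$ is the last bit of its incoming row wire. For $j=1$, it is the first bit of the outgoing row wire, and we designate it as $x_i$. For $1<j<2\ell$, the cell publishes its row bit plus the first bit of its outgoing row wire.
3. Each cell publishes a sum of three terms. The first is $G_{ji}$ times its row bit. The second is the last bit of its incoming column wire, or zero if $i=1$. The third is the first bit of its outgoing column wire, or a fresh noise bit $\eta_j$ of bias $1/16$ if $i=\ell$.

Each variable holds $O(\lambda)$ bits, which proves item 1 of the theorem.

Let $u$ be the vector of noise-free published bits. Order the trek bits along the rows, and then down the columns. Each trek bit other than the $x_i$ is determined by earlier trek bits and its own entry of $u$. Hence the map from the trek bits to $(x,u)$ is a linear bijection. In particular, $x$ and $u$ are uniform and independent.

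When $u=0$, every bit in row $i$ equals $x_i$, and the column bits are partial sums of $Gx$. By linearity, the noisy published bits form the vector

$$Gx+\eta+\Lambda u,$$

where the matrix $\Lambda$ is computable from $G$.

Given $(G,b)$, the circuit draws $u$ uniformly and outputs $y=(u,\ b+\Lambda u)$. This proves item 2. Given $G$, the evidence $y$ carries the same information as $(u,b)$, and $u$ is independent of $(x,b)$. This proves item 3. $\square$

**Definition 3** *Let $\mathcal C$ be a class of structures. An algorithm performs **typical inference** on $\mathcal C$ if the following holds for every BN with structure in $\mathcal C$, with $q\le n$, and with local models given as sampling circuits. On model-generated evidence, it returns all posterior marginals within $\ell_1$ error $1/4$, with probability at least $3/4$.*

Theorem 4 concludes the characterization.

**Theorem 4** *Under Assumption 1, typical inference on $\mathcal C$ is possible in time quasi-polynomial in the input length iff there is a constant $c$ such that $w\le(\log_22n)^c$ throughout $\mathcal C$. The "if" direction needs no assumption.*

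Proof: Suppose that $c$ exists. Apply Theorem 2 with $\epsilon=1/4$ and $\delta=1/8$. By Markov's inequality, $\chi(y)$ is at most eight times the bound on its mean with probability at least $7/8$. Cut the algorithm off at the corresponding number of steps, which is $q^{O(w)}\mathrm{poly}(n)$. All numbers involved have polynomial bit length, so the time is quasi-polynomial.

Conversely, we first show that the posterior of a decoding instance concentrates on $x$. Let $x'$ be a posterior sample. Then $b+Gx'$ has the distribution of $\eta$, so its weight is at most $\ell/6$ with probability $1-o(1)$. For each fixed $x''\ne x$, the vector $b+Gx''$ is uniform. At most $2^{0.84\ell}$ vectors of length $2\ell$ have weight at most $\ell/6$. Hence some $x''\ne x$ gives such a weight with probability at most $2^{-0.16\ell}$. It follows that $x'=x$ with probability $1-o(1)$. So the posterior of the true $x$ exceeds $0.9$ with probability $1-o(1)$.

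Now suppose that typical inference on $\mathcal C$ takes quasi-polynomial time. Compose the algorithm with the circuit of Theorem 3, and round the estimated marginals of the designated bits. This recovers $x$ with probability at least $3/4-o(1)$. Fixing the random choices gives a circuit of size $2^{(\log_22n)^a}$, for a constant $a$.

If no $c$ exists, then $\mathcal C$ contains structures with $\ell$ arbitrarily large and $\ell^\beta>(\log_22n)^a$. This contradicts Assumption 1. $\square$

When $w\ge n^{\Omega(1)}$, the hard BNs of Theorem 3 have bounded domain size.

## 8 Conclusion

For approximate inference on model-generated evidence, large families need neither moralization nor factorization. With arbitrary local models that can be sampled, the mean time bound is exponential only in the trek width, and accuracy is guaranteed for every possible evidence. Under Assumption 1, this width determines which classes of structures admit quasi-polynomial typical inference.

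The constants in the exponents have not been optimized, and we make no claim about practical speed. The converse uses multi-valued variables and general local models. It remains open which structures of large trek width are hard when all variables are binary, or when all local models are NIN-AND trees.
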